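# Traps of Stochastic Gradient Processes with Matrix Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the process $X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n$ when $g$ is real analytic and the noise $V_n$ is centered, locally bounded and nondegenerate. The matrices $A_n$ are predictable and positive definite, with eigenvalues of the order of a nonincreasing Robbins-Monro sequence $(a_n)$. For each strict saddle that is not a local maximum, we give a necessary and sufficient condition on $(a_n)$ for some such matrices to make the process converge to it with positive probability. We then show that bounded trajectories converge almost surely to a second-order stationary point, for all such functions, noises and matrices, if and only if $\sum a_n^{3/2}<\infty$ and $\sum a_n^r=\infty$ for every $r<3/2$. This is true of $a_n=n^{-2/3}/\log(n+1)$ and of no power of $n$.

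**Key Words and Phrases:** Stochastic approximation, stochastic gradient, matrix step sizes, avoidance of traps, Łojasiewicz inequality

**AMS 2020 Subject Classifications.** Primary: 62L20; Secondary: 90C15, 32B20.

## 1 Introduction

Let $g:\mathbb R^p\to\mathbb R$ be a function to be minimized, whose gradient is observed with random errors $V_n$. We study the recursion

$$X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n,\tag{1}$$

where the step size $A_n$ is a positive definite matrix computed from the past in an arbitrary way. For matrices with bounded condition numbers, Monnez (2006) gave conditions under which, almost surely, $g(X_n)$ converges and $\nabla g(X_n)\to0$. This leaves open which solutions of $\nabla g=0$ can be reached. In particular, can the process be trapped at a *strict saddle*, that is, a stationary point where the Hessian has a negative eigenvalue?

For scalar step sizes, a sufficiently exciting noise prevents this. See Pemantle (1990), Brandière and Duflo (1996), Mertikopoulos et al. (2020) and, for weaker assumptions of excitation and smoothness, Qiu et al. (2026). Barakat et al. (2021) and Gadat and Gavra (2022) treat particular adaptive methods, in which the scaling matrix follows a recursion of its own. These results rest on invariant manifolds of a limiting dynamics, or on a substitute for them. With arbitrary matrices $A_n$ there is no limiting dynamics.

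We show that the answer then depends on the order of magnitude $a_n$ of $A_n$. For analytic $g$ and locally bounded, nondegenerate noise, we determine this dependence exactly. Each strict saddle other than a local maximum has a rational order $q\ge2$, and suitable matrices make it a trap if and only if

$$\sum_1^n a_j=O(\log n)\quad(q=2),\qquad \sum_1^n a_j=O\Big(\big(n/\log n\big)^{\frac{q-2}{3q-4}}\Big)\quad(q>2).\tag{$C_q$}$$

A second theorem treats all stationary points at once. Its corollary describes the sequences $(a_n)$ for which bounded trajectories always converge to a *second-order stationary point*, one where $\nabla g=0$ and the Hessian is positive semidefinite.

Throughout, $(T_n)$ is a filtration, $X_n$ and $A_n$ are $T_n$-measurable, and $V_n$ is $T_{n+1}$-measurable. We write $E_n$ and $P_n$ for expectation and probability given $T_n$. Norms are Euclidean, inequalities between symmetric matrices are those of quadratic forms, $x^+=\max(x,0)$, and a.s. stands for almost surely. We set

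$$t_n=\sum_1^n a_j,\qquad G_n=\nabla g(X_n),\qquad D_n=(\|G_n\|^2+a_n)^{1/2},\qquad \Gamma=\{\sup_n\|X_n\|<\infty\}.$$

## 2 First theorem: a criterion for traps

### 2.1 Assumptions and theorem

We make the following assumptions.

(H1) $g$ is real analytic on $\mathbb R^p$.

The stationary points may be degenerate and need not be isolated.

(H2) For some positive continuous function $\nu$, a.s.,

$$E_n[V_n]=0,\qquad \|V_n\|\le\nu(X_n),\qquad E_n[V_nV_n^T]\ge I/\nu(X_n).$$

This is a local form of the noise assumption of Pemantle (1990).

(H3) $(a_n)$ is deterministic, positive and nonincreasing, with $\sum_1^\infty a_n=\infty$ and $\sum_1^\infty a_n^2<\infty$.

(H4) $A_n$ is symmetric positive definite and, a.s. on $\Gamma$,

$$\inf_n\lambda_{\min}(A_n)/a_n>0,\qquad \sup_n\lambda_{\max}(A_n)/a_n<\infty .$$

No convergence or slow variation of $A_n/a_n$ is required. For instance, H4 holds for quasi-Newton matrices with truncated spectrum, multiplied by $a_n$. It also holds for $A_n=a_n\,\mathrm{diag}(\epsilon+v_n^i)^{-1/2}$, where $v_n^i$ is a moving average, with fixed forgetting factor, of the squared $i$-th coordinates of the gradients observed before time $n$.

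Let $x^*$ be a stationary point. An *arc* is a nonconstant curve issued from $x^*$ that has a parametrization analytic at its origin. Let $\gamma(s)$ be its parametrization by arc length. Unless $\nabla g$ vanishes identically on the arc, there are vectors $e,w\ne0$ and a rational $m\ge2$ such that

$$\gamma'(s)\to e,\qquad s^{1-m}\,\nabla g(\gamma(s))\to w\qquad (s\downarrow0).\tag{2}$$

We call $\gamma$ a *descent arc of order $m$* if $\langle w,e\rangle>0$. If $x^*$ is not a local maximum, descent arcs exist and have only finitely many orders (lemma 6). The largest one is the *order of $x^*$*.

**Theorem 1** *Assume H1 and H3. Let $x^*$ be a strict saddle that is not a local maximum, and let $q$ be its order.*

*(a) If $(C_q)$ fails, every process (1) satisfying H2 and H4 has $P(X_n\to x^*)=0$.*

*(b) Suppose that $(C_q)$ holds, and fix $\nu$ and $\epsilon>0$. There exist an open ball $O$, a constant $K$ and Borel maps $A_n(\cdot)$ with $K^{-1}a_nI\le A_n(\cdot)\le Ka_nI$ such that every process (1) with $X_1\in O$, $A_n=A_n(X_n)$ and noise satisfying H2 has $P(X_n\to x^*)\ge1-\epsilon$.*

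Given $x^*$, write $f=g-g(x^*)$ and $f_n=f(X_n)$, and let $B(\delta)$ be the open ball of center $x^*$ and radius $\delta$. By the inequality of Łojasiewicz (1965), there are $\theta\in(\frac12,1)$, $C$ and $\delta$ such that

$$|f|^\theta\le C\|\nabla g\|\quad\text{on }B(\delta).\tag{3}$$

Along a descent arc of order $m$, $f$ is of the order of $s^m$. Hence any exponent $\theta<1$ for which (3) holds gives $q\le1/(1-\theta)$. It follows that a nondegenerate saddle has order 2, and that the origin has order $m$ for $g(x,y)=x^m-y^2$, $m\ge2$.

For $a_n=n^{-\alpha}$ with $\frac12<\alpha\le1$, a saddle of order 2 can thus be a trap exactly when $\alpha=1$. A saddle of order $q>2$ can be a trap exactly when $\alpha>\frac{2q-2}{3q-4}$. For $x^4-y^2$ this reads $\alpha>\frac34$. No such threshold appears in the scalar results quoted above. The matrices in (b) are constructed for the purpose, and we do not claim that a particular standard algorithm is trapped.

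### 2.2 Lemmas

For theorem 1(a) and theorem 5, we may suppose that $g$ is smooth with compact support, that it is analytic near the points under study, and that for a constant $K\ge1$,

$$K^{-1}a_nI\le A_n\le Ka_nI,\qquad \|V_n\|\le K,\qquad E_n[V_nV_n^T]\ge K^{-1}I.\tag{4}$$

Indeed, for an integer $J$, consider the first $n$ at which $\|X_n\|\le J$ or $J^{-1}a_nI\le A_n\le Ja_nI$ fails. Cut off $g$ smoothly outside the ball of radius $J+1$. From that time on, use $A_n=a_nI$ and independent noises uniform on the unit sphere. The new process satisfies (4) for some $K$. A.s. on $\Gamma$, it coincides with the original one when $J$ is large.

Under (4) and H3, theorem 1 of Monnez (2006) applies from a large index on. It gives

$$g(X_n)\text{ converges and }G_n\to0\quad\text{a.s.}\tag{5}$$

The letters $c,C$ denote positive deterministic constants that may change from line to line. They do not depend on the indices $n,N$, which are taken large enough, or on $\epsilon$. We use four elementary facts.

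First, Taylor's formula gives $E_n[f_{n+1}-f_n]\le-a_n\|G_n\|^2/K+Ca_n^2$. So there are constants $c_0,C_0,R$ such that

$$E_n[f_{n+1}-f_n]\le-c_0a_nD_n^2+C_0a_n^2\,1_{\{\|G_n\|^2<Ra_n\}},\qquad |f_{n+1}-f_n|\le Ca_nD_n.\tag{6}$$

Second, for a stopping time $\sigma\ge N$, Doob's inequality gives

$$E_N\Big[\sup_{N\le n\le\sigma}\|X_n-X_N\|\Big]\le C\,E_N\Big[\sum_{N\le n<\sigma}a_n\|G_n\|\Big]+C\Big(E_N\Big[\sum_{N\le n<\sigma}a_n^2\Big]\Big)^{1/2}.\tag{7}$$

Third, let $\Omega_N$ be events in $\bigvee_nT_n$. Lévy's zero-one law, applied to the events $\bigcap_{N\ge m}\Omega_N$, shows that

$$P_N(\Omega_N)\to1\ \text{ a.s. on }\{\Omega_N\text{ occurs for all large }N\}.\tag{8}$$

Fourth, let $n'=n+\lceil1/a_n\rceil$, and call $n$ *regular* if $a_{n'}\ge a_n/2$. In the block $\{n:2^{-j-1}<a_n\le2^{-j}\}$, only the last $2^{j+1}$ indices can be irregular. Therefore, for each $\beta>0$,

$$\sum_{n\ge N,\ \text{irregular}}a_n^{1+\beta}\le C_\beta\,a_N^\beta,\qquad \sum_{n\le N,\ \text{irregular}}a_n\le C\log(1/a_N).\tag{9}$$

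In the next three lemmas, $x^*$ is any strict saddle. Let $H=\nabla^2g(x^*)$, let $H^\dagger$ be its pseudo-inverse, and let $\Pi$ be the orthogonal projection on $\ker H$. Define

$$U(z)=-\langle H^\dagger z,z\rangle-4K^4\|H^\dagger\|\,\|\Pi z\|^2,\qquad U_n=U(G_n).$$

This is an instability function in the sense of Chetaev. We evaluate it at the gradient, so that the same form serves for all the matrices $A_n$.

**Lemma 2** *There exist $\delta_0,M>0$ such that, a.s., only finitely many of the events $S_n=\{X_n\in B(2\delta_0),\ U_n\ge Ma_n\}$ occur.*

**Proof.** If $U(z)>0$, then $\|\Pi z\|\le\|z\|/(2K^2)$, and so

$$\langle\nabla U(z),-HA_nz\rangle=2\langle z-\Pi z,A_nz\rangle\ge a_n\|z\|^2/K .$$

Choose $\delta_0$ so small that half of this lower bound remains valid when $H$ is replaced by $\nabla^2g(x)$, $x\in B(3\delta_0)$. We have $U_n\le C\|G_n\|^2$ and

$$G_{n+1}-G_n=-\nabla^2g(X_n)A_n(G_n+V_n)+O(a_n^2).$$

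Suppose that $X_n\in B(3\delta_0)$ and $U_n\ge Ma_n/4$. For large $M$, with $c,C$ independent of $M$, we get

$$E_n[U_{n+1}-U_n]\ge ca_n\|G_n\|^2,\qquad |U_{n+1}-U_n|\le Ca_n\|G_n\|\le U_n/2 .$$

In particular $(U_{n+1}-U_n)^2/U_n\le(C/M)\,a_n\|G_n\|^2$. For $M$ large enough, Taylor's formula for $u^{-1}$ and $u^{1/2}$ then yields

$$E_n[U_{n+1}^{-1}]\le U_n^{-1},\qquad E_n[U_{n+1}^{1/2}]-U_n^{1/2}\ge ca_n\|G_n\|^2U_n^{-1/2}\ge ca_n\|G_n\| .$$

Suppose that $S_N$ occurs and $U_N<\epsilon$. Let $\sigma$ be the first $n\ge N$ at which $U_n<Ma_N/4$, or $\|X_n-X_N\|\ge\delta_0$, or $U_n\ge\epsilon$. It is finite by (5).

Since $U_{n\wedge\sigma}^{-1}$ is a positive supermartingale, the first case has conditional probability at most $\frac14$. The inequality for $U_n^{1/2}$ gives $E_N[\sum_{N\le n<\sigma}a_n\|G_n\|]\le C\sqrt\epsilon$. By (7), the second case also has conditional probability at most $\frac14$, for a fixed small $\epsilon$ and large $N$.

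Thus $P_N(\sup_{n\ge N}U_n\ge\epsilon)\ge\frac12$ on $S_N$, the case $U_N\ge\epsilon$ being trivial. By (5) and (8), this probability tends to 0 a.s. ■

The next lemma shows that near $x^*$ the gradient must stay above the level of the noise.

**Lemma 3** *For small $\delta$, let $\mathcal N$ be the set of regular $n$ such that $X_n\in B(\delta)$. There is a constant $C_1$ such that, a.s., $D_n^2/a_n\to\infty$ as $n\to\infty$ in $\mathcal N$, and*

$$\sum_{n\in\mathcal N}a_n\exp(-C_1D_n^2/a_n)<\infty .$$

**Proof.** We first show that, if $N\in\mathcal N$ and $D_N$ is smaller than a suitable constant,

$$P_N(S_{N'})\ge\exp(-C_1D_N^2/a_N).\tag{10}$$

Put $a=a_N$, $\rho=D_N\ge\sqrt a$ and $\ell=N'-N$. Let $z$ be a unit vector with $Hz=-\mu z$, $\mu>0$, so that $U(-\mu z)=\mu$. Let $L\ge1$ and $(L+1)\rho<\delta$. If $\|x-X_N-L\rho z\|<\rho$, then $x\in B(2\delta)$ and

$$\nabla g(x)/(L\rho)=-\mu z+O(\delta)+O(1/L).$$

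Fix $\delta\le\delta_0$ small and $L$ large. Then $U(\nabla g(x))\ge\mu L^2\rho^2/2\ge Ma$ at all such $x$. Hence $S_{N'}$ occurs if $\|y_{N'}\|<1$, where

$$y_n=\frac{X_n-X_N}{\rho}-\frac{n-N}{\ell}\,Lz,\qquad N\le n\le N'.$$

We use a barrier of the kind familiar from parabolic maximum principles. Let $w_n=1-\|y_n\|^2$. When $w_n>0$ we have $\|G_n\|\le C\rho$, hence $y_{n+1}-y_n=-A_nV_n/\rho+O(a)$. Since $a^2/\rho^2\le a$,

$$w_{n+1}-w_n=\zeta_n+O(a),\qquad \zeta_n=2\langle A_ny_n,V_n\rangle/\rho .$$

Here $E_n[\zeta_n]=0$. By (4) and $a_n\ge a/2$, we also have $E_n[\zeta_n^+]=\frac12E_n|\zeta_n|\ge ca\|y_n\|/\rho$.

For $w\ge0$ and real $d$, one has $((w+d)^+)^2\ge w^2+2wd+(d^+)^2$. So, when $w_n>0$,

$$E_n[(w_{n+1}^+)^2]\ge w_n^2-Caw_n+\big(E_n[(w_{n+1}-w_n)^+]\big)^2 .$$

If $w_n\ge\frac12$, then $aw_n\le2\rho^2w_n^2$. If $0<w_n<\frac12$, the last term is at least $ca^2/\rho^2$ for small $\rho$, and $ca^2/\rho^2-Caw_n\ge-C\rho^2w_n^2$. In both cases, and trivially when $w_n\le0$,

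$$E_n[(w_{n+1}^+)^2]\ge(1-C\rho^2)(w_n^+)^2 .$$

As $w_N=1$ and $w_{N'}\le1$, we obtain $P_N(w_{N'}>0)\ge(1-C\rho^2)^\ell$. This proves (10).

We have $D_N\to0$ a.s. by (5), and $P_N(S_{N'})\to0$ a.s. by lemma 2 and (8). The first assertion follows from (10).

For the second, let $\sigma$ be the first $n\ge n_0$ at which $S_n$ occurs. Then

$$E\Big[\sum_{n_0\le n<\sigma}a_nP_n(S_{n'})\Big]\le E\Big[\sum_{n\ge n_0}a_n1_{\{n<\sigma\le n'\}}\Big]\le 1+a_1 .$$

Indeed, if $j$ is the first index counted in the second sum, that sum is at most $a_j(j'-j)$. By lemma 2, a.s. $\sigma=\infty$ for some $n_0$. We conclude by (10). ■

**Lemma 4** *Let $\delta$ be small enough for (3) and lemma 3, and let $\mathcal C$ be the event that $X_n$ converges to a point of $B(\delta)$.*

*(a) There exist an adapted sequence $0\le F_n\le f_n^++Ca_n$ and stopping times $\tau_N\ge N$ with the following properties. A.s. on $\mathcal C$, $\tau_N=\infty$ for all large $N$. For $N\le n<\tau_N$,*

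$$X_n\in B(\delta),\qquad E_n[F_{n+1}]\le F_n-c_0a_nD_n^2.\tag{11}$$

*(b) Let $q\ge2$ be real. If $\mathcal C\cap\{F_n^{1-1/q}=O(D_n)\}$ has positive probability, then $(C_q)$ holds.*

**Proof.** (a) Let

$$Z_n=f_n+C_0\sum_{j\ge n,\ \text{irregular}}a_j^2 .$$

By (9), $f_n\le Z_n\le f_n+Ca_n$. On $\mathcal C$, (3) and (5) give $Z_n\to0$.

Let $\sigma_N$ be the first $n\ge N$ such that $X_n\notin B(\delta)$, or $n$ is regular and $\|G_n\|^2<Ra_n$. By lemma 3, a.s. on $\mathcal C$, $\sigma_N=\infty$ for large $N$. For $N\le n<\sigma_N$, (6) gives

$$E_n[Z_{n+1}-Z_n]\le-c_0a_nD_n^2,\qquad |Z_{n+1}-Z_n|\le Ca_nD_n\le C_2a_n .$$

Now $a_n\le a_N$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence, for a small constant $\lambda>0$, the sequence $\exp(\lambda Z_{n\wedge\sigma_N}/a_N)$, $n\ge N$, is a supermartingale. By Fatou's lemma,

$$P_N(\mathcal C\cap\{\sigma_N=\infty\})\le\exp(\lambda Z_N/a_N).$$

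By (8), it follows that a.s. on $\mathcal C$, $Z_N\ge-a_N$ for large $N$.

Let $\tau_N$ be the minimum of $\sigma_N$ and the first $n\ge N$ with $Z_n<-a_n$. Set $F_n=(Z_n+(C_2+1)a_n)^+$. For $N\le n<\tau_N$, the quantity $Z_{n+1}+(C_2+1)a_n$ is nonnegative, and is therefore at least $F_{n+1}$. This proves (11).

Note that (11) forces $F_n>0$ for $N\le n<\tau_N$. If $\varphi\ge0$ is concave and nondecreasing on $[0,\infty)$ and $C^1$ on $(0,\infty)$, it gives

$$E_N\Big[\sum_{N\le n<\tau_N}a_nD_n^2\,\varphi'(F_n)\Big]\le\varphi(F_N)/c_0.\tag{12}$$

(b) By (a) and lemma 3, there exist $n_0$, $C_3$ and an event $\mathcal C'$ of positive probability on which

$$\tau_{n_0}=\infty,\qquad F_n^{1-1/q}\le C_3D_n\ \ (n\ge n_0),\qquad \sum_{n\ge n_0,\ \text{regular}}a_ne^{-C_1D_n^2/a_n}\le C_3 .$$

For $0<\epsilon<\frac12$, apply (12) to $\varphi(x)=\int_0^x\min(\epsilon^{-2},y^{-2+2/q})\,dy$. On $\mathcal C'$, $D_n\ge\epsilon$ implies $D_n^2\varphi'(F_n)\ge c$. For $q>2$, put

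$$k=\frac{2(q-1)}{q-2},\qquad\text{so that}\qquad\frac1{k+1}=\frac{q-2}{3q-4}.$$

Since $F_{n_0}$ is bounded, for every $\epsilon$ there is an outcome in $\mathcal C'$ for which

$$\sum_{n\ge n_0}a_n1_{\{D_n\ge\epsilon\}}\le\begin{cases}C\log(1/\epsilon)&(q=2),\\ C\epsilon^{-2/k}&(q>2).\end{cases}\tag{13}$$

If $q=2$, take $\epsilon=\sqrt{a_N}$. All the indices from $n_0$ to $N$ are counted in (13), so $a_N\le e^{-ct_N}$ for large $N$. The increments of $e^{ct_n}$ are then bounded, and $t_n=O(\log n)$.

If $q>2$, we show that

$$a_N\,t_N^k\log t_N=O(1).\tag{14}$$

It suffices to consider the $N$ with $a_N\ge t_N^{-k-1}$. For these, by (9), the irregular indices contribute $O(\log t_N)$ to $t_N$. Choose $\epsilon^2=Ct_N^{-k}$ so that the bound in (13) equals $t_N/2$. The regular $n\in[n_0,N]$ with $D_n<\epsilon$ then have total weight $\sum a_n\ge t_N/3$. As $a_n\ge a_N$ for each of them,

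$$C_3\ge\tfrac13\,t_N\exp(-Ct_N^{-k}/a_N).$$

This gives (14). The increments of $t_n^{k+1}\log t_n$ are therefore bounded. Hence $t_n^{k+1}=O(n/\log n)$, which is $(C_q)$. ■

### 2.3 Proof of the theorem

**Proof.** (a) Suppose that $P(X_n\to x^*)>0$, and let $r_n=\|X_n-x^*\|$. Lemma 6, whose proof uses no probability, provides $\eta\in(0,1/q)$ such that, for small $\delta$,

$$f(x)^{1-\eta}\le C\|x-x^*\|^{1-q\eta}\,\|\nabla g(x)\|\qquad\text{if }x\in B(\delta)\text{ and }f(x)>0.\tag{15}$$

Take $F_n$ and $\tau_N$ from lemma 4. If $f_n\ge a_n$, then $F_n\le Cf_n$. Otherwise $F_n\le CD_n^2$, so $F_n^{1-1/q}\le CD_n$. In both cases, when $X_n\in B(\delta)$,

$$F_n^{1-\eta}\le C\max(r_n,F_n^{1/q})^{1-q\eta}\,D_n.\tag{16}$$

Suppose that $F_N<r_N^q$, and put $v=F_N/r_N^q$. Let $\sigma$ be the first $n\ge N$ such that $n=\tau_N$, or $F_n>r_N^q$, or $\|X_n-X_N\|>r_N/2$. For $N\le n<\sigma$, the maximum in (16) is at most $2r_N$. By (12) with $\varphi(x)=x^\eta$,

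$$E_N\Big[\sum_{N\le n<\sigma}a_nD_n\Big]\le Cr_N^{1-q\eta}F_N^\eta=Cr_Nv^\eta .$$

By (12) with $\varphi(x)=x$, and since $a_n\le D_n^2$ and $q\ge2$,

$$E_N\Big[\sum_{N\le n<\sigma}a_n^2\Big]\le CF_N\le Cr_N^2v .$$

By (7), the third cause of stopping has conditional probability at most $Cv^\eta$. By (11), the second has conditional probability at most $v$. One of these two must occur if $X_n\to x^*$ and $\tau_N=\infty$. Thus

$$P_N(X_n\to x^*,\ \tau_N=\infty)\le Cv^\eta .$$

By (8), a.s. on $\{X_n\to x^*\}$ we therefore have $r_N^q\le CF_N$ for large $N$. Then (16) gives $F_n^{1-1/q}\le CD_n$ for large $n$, and $(C_q)$ follows from lemma 4(b).

(b) We return to the original function $g$. We shall steer the process along a descent arc $\gamma$ of order $q$, with $e,w$ as in (2).

Multiplying $(a_n)$ by a small constant does not change the statement. Using $(C_q)$ and $a_n\le t_n/n$, we may therefore assume that $a_n\le h(t_n)$ for large $n$, where

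$$h(t)=e^{-3t}\quad(q=2),\qquad h(t)=\frac{\kappa}{t^k\log t}\quad(q>2),$$

and $\kappa>0$ is as small as we wish.

Starting from a large index and a small positive value, define

$$s_{n+1}=s_n-a_ns_n^{q-1},\qquad \xi_n=\gamma(s_n),\qquad \rho_n=s_n^{q-1}.$$

Then $s_n\downarrow0$. If $q=2$, $\rho_n\sim ce^{-t_n}$. If $q>2$, $s_{n+1}^{2-q}-s_n^{2-q}\sim(q-2)a_n$, so $\rho_n^2\sim((q-2)t_n)^{-k}$. By (2),

$$\nabla g(\xi_n)/\rho_n\to w,\qquad (\xi_n-\xi_{n+1})/(a_n\rho_n)\to e .$$

For $\langle y,z\rangle>0$, the Davidon-Fletcher-Powell formula

$$Q(y,z)=I-\frac{yy^T}{\|y\|^2}+\frac{zz^T}{\langle y,z\rangle}$$

defines a positive definite matrix, continuous in $(y,z)$, with $Q(y,z)y=z$. For $n\ge N$ and $\|x-\xi_n\|\le\epsilon_0\rho_n$, set

$$A_n(x)=a_n\,Q\Big(\frac{\nabla g(x)}{\rho_n},\ \frac{\xi_n-\xi_{n+1}}{a_n\rho_n}+\frac{2(x-\xi_n)}{\rho_n}\Big).$$

For the other $x$, set $A_n(x)=a_nI$. The gradient is Lipschitz near $x^*$. So, for $\epsilon_0$ small and $N$ large, the argument of $Q$ stays in a small neighborhood of $(w,e)$, where the eigenvalues of $Q$ lie between two positive constants. These constants and $\epsilon_0$ depend only on $g$ and $\gamma$.

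Let $\tau$ be the first $n\ge N$ with $\|X_n-\xi_n\|>\epsilon_0\rho_n$. For $N\le n<\tau$, (1) becomes

$$X_{n+1}-\xi_{n+1}=(1-2a_n)(X_n-\xi_n)-A_nV_n .$$

As in Monnez (2006), we introduce an averaged noise:

$$W_N=0,\qquad W_{n+1}=(1-2a_n)W_n+A_nV_n1_{\{n<\tau\}} .$$

With $\pi_n=\prod_{N\le j<n}(1-2a_j)$, we have

$$X_n-\xi_n=\pi_n(X_N-\xi_N)-W_n\qquad(N\le n\le\tau).\tag{17}$$

For large $N$, $\pi_n$ is within a factor 2 of $e^{-2(t_n-t_N)}$. Moreover $W_n/\pi_n$ is a martingale with increments bounded by $Ca_n/\pi_{n+1}$. Apply the maximal Azuma-Hoeffding inequality to each coordinate. For each integer $m$ and each $x>0$,

$$P\Big(\max_{n\ge N,\ m\le t_n<m+1}\|W_n\|>x\Big)\le2p\,e^{-cx^2/v_m},\qquad v_m=\sum_{j\ge N,\ t_j<m+1}a_j^2e^{-4(m-t_j)} .$$

Since $h(t)e^{3t}$ is nondecreasing for large $t$,

$$v_m\le Ch(m+1)\sum_{t_j<m+1}a_je^{-(m-t_j)}\le Ch(m).$$

Take for $x$ the minimum of $\epsilon_0\rho_n/2$ over the same indices $n$. Then $x^2/v_m\ge ce^m$ if $q=2$. If $q>2$, then $x^2/v_m\ge(c/\kappa)\log m$, with $c$ independent of $\kappa$. For small $\kappa$ these probabilities are summable in $m$. So, for $N$ large enough, with probability at least $1-\epsilon$,

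$$\|W_n\|\le\epsilon_0\rho_n/2\quad\text{for all }n\ge N.$$

Fix such an $N$. The sequence $\pi_n/\rho_n$ tends to 0. Hence $\pi_n\|X_N-\xi_N\|\le\epsilon_0\rho_n/2$ for all $n\ge N$, provided $X_N$ is close enough to $\xi_N$. To ensure this, let $O$ be a small ball around $\xi_N$, and let $A_1,\dots,A_{N-1}$ be small multiples of $I$. By (17), with probability at least $1-\epsilon$ we have $\tau=\infty$, and then $X_n\to x^*$. ■

## 3 Second theorem: almost sure convergence

Theorem 1 concerns one point, and convergence to that point. The following theorem concerns all limit points and all strict saddles, including those that are local maxima. There may be uncountably many of them.

**Theorem 5** *Assume H1 to H4. A.s. on $\Gamma$, the following statements hold.*

*(a) If a strict saddle is a limit point of $(X_n)$, then $X_n$ converges to it.*

*(b) If $\sum_1^\infty a_n^r=\infty$ for every $r<\frac32$, all limit points of $(X_n)$ are second-order stationary points.*

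*(c) If $\sum_1^\infty a_n^{3/2}<\infty$, then $X_n$ converges.*

For scalar step sizes, convergence of the iterates has been deduced from (3) by Tadić (2015) and by Dereich and Kassing (2024). The latter treat $a_n=n^{-\alpha}$ with $\alpha>\frac23$. Our proof of (c) follows the same principle, with a regularization of $|f|^{1-\theta}$ that depends on $n$.

**Proof.** We work under (4). Let $x^*$ be any stationary point near which $g$ is analytic. Take $\theta$ and a small $\delta$ as in (3), and put

$$e_n=a_n^{3/2}\,1_{\{X_n\in B(\delta),\ \|G_n\|^2<Ra_n\}} .$$

We claim that, a.s., if $(X_n)$ has a limit point in $B(\delta/2)$ and $\sum e_n<\infty$, then $X_n$ converges.

Let $b_n=a_n^{1/(2\theta)}$, so that $a_n/b_n\to0$, and define

$$\psi_n(x)=\int_0^x(|y|+b_n)^{-\theta}dy .$$

These functions have three properties:

- $\sup|\psi_{n+1}-\psi_n|\le C(b_n^{1-\theta}-b_{n+1}^{1-\theta})$;
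- $|\psi_n'(x+d)-\psi_n'(x)|\le C\psi_n'(x)|d|/b_n$ for $|d|\le b_n/2$;
- $c/D_n\le\psi_n'(f_n)\le a_n^{-1/2}$ when $X_n\in B(\delta)$, by (3).

By (6), the remainder in the first-order expansion of $\psi_n(f_{n+1})$ at $f_n$ is at most $C(a_n/b_n)\,a_nD_n^2\,\psi_n'(f_n)$. The negative term of (6) absorbs it for large $n$. Thus, when $X_n\in B(\delta)$,

$$E_n[\psi_{n+1}(f_{n+1})]-\psi_n(f_n)\le-ca_nD_n+Ce_n+C(b_n^{1-\theta}-b_{n+1}^{1-\theta}).\tag{18}$$

Fix $0<d<\delta/2$ and $0<\epsilon<1$, and let

$$\Omega_N=\Big\{\sup_{n\ge N}|f_n|\le\epsilon,\ \ \sum_{n\ge N}e_n\le\epsilon,\ \ \sup_{n\ge N}\|X_n-X_N\|>d\Big\}.$$

Suppose that $X_N\in B(\delta/2)$ and $|f_N|\le\epsilon$. Let $\sigma$ be the first $n\ge N$ such that $|f_n|>\epsilon$, or $e_N+\dots+e_n>\epsilon$, or $\|X_n-X_N\|>d$. For large $N$ we have $|f_n|\le2\epsilon$ up to time $\sigma$. Summing (18),

$$E_N\Big[\sum_{N\le n<\sigma}a_nD_n\Big]\le C\epsilon^{1-\theta}+Cb_N^{1-\theta}.$$

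On $\Omega_N$, $\sigma$ is finite and $\|X_\sigma-X_N\|>d$. By (7), $P_N(\Omega_N)\le\frac12$ if $\epsilon$ is small, depending on $d$, and $N$ is large.

Consider now the event on which $(X_n)$ has a limit point in $B(\delta/2)$, $\sum e_n<\infty$, and $\limsup_{m,n\to\infty}\|X_m-X_n\|>2d$. On it, $f_n\to0$ by (3) and (5). So $\Omega_N$ occurs for all large $N$, while $P_N(\Omega_N)\le\frac12$ infinitely often. By (8) this event is null. Letting $d\to0$ along a sequence proves the claim.

(c) Cover the stationary points by countably many balls $B(\delta/2)$. A bounded trajectory has a limit point, which is stationary by (5). Since $\sum e_n\le\sum a_n^{3/2}<\infty$, the claim applies.

(a) Cover the strict saddles by countably many balls $B(\delta/2)$ centered at strict saddles, with $\delta$ also small enough for lemmas 3 and 4. For each ball, lemma 3 shows that a.s. $e_n=0$ for all large regular $n$. Then $\sum e_n<\infty$ by (9), and the claim applies.

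(b) Suppose that, with positive probability, some limit point is a strict saddle. By (a), the event $\mathcal C$ of lemma 4 has positive probability for one of these balls. On $\mathcal C$, (3) gives $F_n^\theta=O(D_n)$. By lemma 4(b), $(C_q)$ holds for $q=1/(1-\theta)>2$.

Since $\frac{q-2}{3q-4}<\frac13$, we get $a_n\le t_n/n=O(n^{-\alpha})$ for some $\alpha>\frac23$. Then $\sum a_n^r<\infty$ for some $r<\frac32$, contrary to the assumption. ■

## 4 Lemma on descent arcs

We use the following properties of globally subanalytic sets and functions (van den Dries and Miller, 1996).

- They include the restrictions of analytic functions to closed balls. They are stable under algebraic and Boolean operations, projections, closures and suprema.
- Such a subset of $\mathbb R$ is a finite union of points and intervals.
- Such a function of $\epsilon>0$ that tends to 0 with $\epsilon$ is $O(\epsilon^\eta)$ for some $\eta>0$.
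- Every point in the closure of such a set is the origin of an analytic curve that lies in the set for small positive values of its parameter (curve selection).

The finiteness argument below is the one used by Kurdyka, Mostowski and Parusiński (2000) for their characteristic exponents.

**Lemma 6** *Assume H1, and let $x^*$ be a stationary point that is not a local maximum.*

*(a) The set of orders of descent arcs at $x^*$ is finite and nonempty.*

*(b) If $q$ is its largest element, (15) holds for some $\eta\in(0,1/q)$ and some $C,\delta>0$.*

**Proof.** Take $x^*=0$, $r=\|x\|$, and $\delta$ as in (3). On $\Sigma=\{x\in B(\delta):f(x)>0\}$ the gradient does not vanish. Define there

$$u=\frac{f}{r\|\nabla g\|},\qquad \chi=\frac{\langle x,\nabla g\rangle}{r\|\nabla g\|}.$$

Along an arc in $\Sigma$, (2) gives $r\sim s$ and

$$\frac{f}{s^m}\to\frac{\langle w,e\rangle}{m},\qquad u\to\frac{\langle w,e\rangle}{m\|w\|},\qquad \chi\to\frac{\langle w,e\rangle}{\|w\|}.\tag{19}$$

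So $u$ has a finite limit, which is positive exactly for descent arcs. The first relation, which holds for any arc satisfying (2), also shows that every descent arc lies in $\Sigma$ for small $s$.

We apply curve selection to graphs, after compactifying the range. Thus, if finitely many globally subanalytic functions have limits in $[-\infty,\infty]$ along a sequence of $\Sigma$ tending to 0, they have the same limits along some arc in $\Sigma$.

(a) By (19), the orders of descent arcs are the ratios $\chi_0/u_0$, where $u_0>0$ and $(0,u_0,\chi_0)$ lies in the closure of the graph of $(u,\chi)$. They form a globally subanalytic subset of $\mathbb R$ made of rational numbers, hence a finite set.

Since 0 is not a local maximum, the points of $\Sigma$ that maximize $f$ on their own sphere centered at 0 accumulate at 0. At these points $|\chi|=1$. Hence some arc in $\Sigma$ has $\langle w,e\rangle=\pm\|w\|$. The sign is positive because $f>0$, so this is a descent arc.

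(b) By (3), $u\le Cf^{1-\theta}/r$. Thus $u$ is bounded outside any neighborhood of 0. By (19) and curve selection, it is bounded on $\Sigma$.

Let $v=f/r^q$ and $\omega(\epsilon)=\sup\{u(x):x\in\Sigma,\ v(x)\le\epsilon\}$, with $\sup\emptyset=0$. Suppose that $\omega(\epsilon)$ does not tend to 0 with $\epsilon$. Then along some sequence $v\to0$ and $u$ has a positive limit. It follows that $f\to0$ and $r\le Cf^{1-\theta}/u\to0$. Curve selection gives a descent arc along which $v\to0$. By (19) its order exceeds $q$, which is impossible.

Therefore $\omega(\epsilon)=O(\epsilon^\eta)$ for some $\eta>0$, which we may take smaller than $1/q$. As $u$ is bounded, $u\le Cv^\eta$ on $\Sigma$. This is (15). ■

## 5 Corollary

Fix a sequence $(a_n)$ satisfying H3. We say that a property holds *universally* if it holds a.s. on $\Gamma$ for every process (1), in every dimension, that satisfies H1, H2 and H4.

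**Corollary 7** *(a) All limit points are universally second-order stationary if and only if $\sum_1^\infty a_n^r=\infty$ for every $r<\frac32$.*

*(b) $X_n$ converges universally if and only if $\sum_1^\infty a_n^{3/2}<\infty$.*

*Hence $X_n$ converges universally to a second-order stationary point if and only if both conditions hold.*

**Proof.** The conditions are sufficient by theorem 5. For necessity we take $p=2$, with independent noises $V_n=(V_n^1,V_n^2)$ uniform on $\{-1,1\}^2$.

(a) Suppose that $\sum a_n^r<\infty$ for some $r\in(1,\frac32)$. Hölder's inequality gives $t_n=O(n^{1-1/r})$, and $1-\frac1r<\frac13$. So $(C_q)$ holds for a large integer $q$. Apply theorem 1(b) to $g(x,y)=x^q-y^2$.

(b) Suppose that $\sum a_n^{3/2}=\infty$. Take $g(x,y)=y^2/2$, $X_n=(x_n,y_n)$, $X_1=0$ and

$$A_n=a_n\begin{pmatrix}1&\sigma_n/2\\ \sigma_n/2&1\end{pmatrix},$$

where $\sigma_n\in\{-1,1\}$ is $T_n$-measurable. Then

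$$y_{n+1}=y_n-a_n(y_n+\zeta_n),\qquad x_{n+1}=x_n-\tfrac12a_n\sigma_ny_n-a_n\zeta_n',$$

with $\zeta_n=V_n^2+\sigma_nV_n^1/2$ and $\zeta_n'=V_n^1+\sigma_nV_n^2/2$. These are martingale differences whose absolute values lie in $[\frac12,\frac32]$. In particular $(y_n)$ is bounded.

Let $\phi_n(y)=(y^2+a_n)^{1/2}$. This function is convex, $|\phi_n'|\le1$, and $\phi_n''(y)\ge ca_n^{-1/2}$ for $|y|\le2\sqrt{a_n}$. For large $n$, if $|y_n|\le\sqrt{a_n}$, then $a_n/4\le|y_{n+1}-y_n|\le\sqrt{a_n}$. If $|y_n|>\sqrt{a_n}$, then $a_n^{3/2}\le a_n|y_n|$. In both cases,

$$\phi_{n+1}(y_{n+1})-\phi_n(y_n)\ge ca_n^{3/2}-Ca_n|y_n|-a_n\phi_n'(y_n)\zeta_n-(\sqrt{a_n}-\sqrt{a_{n+1}}).$$

The sequence $\phi_n(y_n)$ is bounded, and $\sum a_n\phi_n'(y_n)\zeta_n$ converges a.s. Hence $\sum a_n|y_n|=\infty$ a.s., whatever the signs $\sigma_n$.

Choose $\sigma_ny_n=-|y_n|$ until $x_n>1$, then $\sigma_ny_n=|y_n|$ until $x_n<-1$, and so on. Since $\sum a_n\zeta_n'$ converges a.s., each phase ends and $(x_n)$ is bounded. Thus, a.s., $(X_n)$ is bounded and does not converge. ■

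Both conditions hold for $a_n=n^{-2/3}/\log(n+1)$. For $a_n=n^{-\alpha}$, the first requires $\alpha\le\frac23$ and the second $\alpha>\frac23$. If every stationary point of $g$ is a local minimum or a strict saddle, the two conditions and H1 to H4 give a.s. convergence of bounded trajectories to a local minimum, whatever rule produces the matrices $A_n$.
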